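# OUT OF REACH: THE EXACT LIMITS OF REFERENCE CORRECTION IN BURES–WASSERSTEIN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear regression in a Bures–Wasserstein tangent space has a bias that depends on the reference, and the usual remedies are to learn the reference or to combine several. We determine exactly what these remedies can achieve. A continuous function of a $d\times d$ covariance matrix is a limit of linear predictors with arbitrarily many Gaussian references if and only if, up to an intercept, it scales like a standard deviation and solves an explicit system of sixth-order differential equations. The system is empty for $d\le2$. For $d\ge3$ it creates a bias that no choice of references removes, and we find the exact local asymptotics of this bias. All references together have $2d-2$ effective dimensions. This is the largest dimension of a covariance family on which they are universal, and the minimax risk over bounded mixtures of tangent predictors has order $(\log n)^{2d-2}/n$. One truncated least-squares fit attains this rate. We also characterize universality on every linear covariance or precision model. On a Gaussian graphical model with normalized scale, it holds exactly when the graph is a forest.

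## 1 INTRODUCTION

A common way to predict an outcome from a distribution is to summarize the distribution by a Gaussian, compute the optimal transport map from a reference, and regress on that map. This is linearized optimal transport (Wang et al., 2013) in Bures–Wasserstein (BW) space. Because the space is curved (Takatsu, 2011), different references give different regression models.

Anonymous (2026) studies this dependence when the signal is exactly linear at some unknown reference. In that setting, a reference displaced by $t$ costs a squared bias of order $t^2r^4$ on data of spread $r$, and the reference can be adjusted by local descent on the residuals. Two questions remain. Real signals need not be linear at any reference, so how much bias can references remove? And can the best achievable prediction be reached without solving a nonconvex problem?

One can also use many references at once, either fixed (Khurana et al., 2023) or trained (Mialon et al., 2021). The resulting model resembles a network with one hidden layer, in which references are the hidden units and curvature supplies the nonlinearity. Ordinary networks of this kind are universal for every continuous nonpolynomial activation (Leshno et al., 1993). This suggests that enough references should approximate every signal with the right scaling.

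That prediction is correct in dimension two and false in every higher dimension. All tangent predictors satisfy a common differential equation, and together with scaling this equation is the only obstruction. This paper contributes the following.

- We characterize the closed span of all BW tangent predictors (Theorem 1). The obstruction also applies to affine-invariant and log-Euclidean features and to shallow spectral networks. The remaining local bias has order $r^{12}$, with an exact coefficient (Theorem 2).
- We show that universality fails on every smooth covariance family of dimension above $2d-2$, and give a necessary and sufficient condition for linear covariance and precision models (Theorem 3). Grouping observations into blocks restores universality exactly when the blocks have size at least $d/2$.
- We give explicit features that compete with all references simultaneously, with matching lower bounds on the number of features and on the risk (Theorem 4).

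The algebraic input is the classical theory of zonal polynomials. Appendix F describes what is borrowed and discusses the closest earlier results.

## 2 PROBLEM SETUP

Equip the symmetric matrices $\mathrm{Sym}(d)$ with $\langle X,X'\rangle=\operatorname{tr}(XX')$, and write $\partial_B$ for the derivative in direction $B$. Let $\Omega$ be the positive definite cone. For $1<\kappa\le\infty$, let $\Omega_\kappa\subseteq\Omega$ be the open convex cone of matrices with condition number below $\kappa$.

The optimal map from a reference $\mathcal N(0,S)$ to an input $\mathcal N(0,\Sigma)$ has matrix

$$A_S(\Sigma)=S^{-1/2}(S^{1/2}\Sigma S^{1/2})^{1/2}S^{-1/2}.$$

The linear predictors that use finitely many references form the space

$$\mathcal H=\mathbb R+\mathcal W,\qquad \mathcal W=\operatorname{span}\{\Sigma\mapsto\operatorname{tr}[WA_S(\Sigma)]:S\in\Omega,\ W\in\mathrm{Sym}(d)\}.$$

Nonzero means only add a linear function of the input mean, so we take all Gaussians to be centered. For an input law $P$ and a signal $f_\star(\Sigma)=\mathbb E(Y\mid\Sigma)$, define

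$$\mathcal B_\infty=\inf_{h\in\mathcal H}\|f_\star-h\|^2_{L^2(P)}.$$

This is the squared bias left after optimizing the number of references, their positions, and all coefficients.

The function

$$\Phi_S(\Sigma)=\operatorname{tr}[SA_S(\Sigma)]=\operatorname{tr}(S^{1/2}\Sigma S^{1/2})^{1/2}=\Phi_\Sigma(S)$$

belongs to $\mathcal W$, and $d_{\mathrm{BW}}^2(S,\Sigma)=\operatorname{tr}S+\operatorname{tr}\Sigma-2\Phi_S(\Sigma)$. Since $A_S(\Sigma)$ is the unique positive definite solution of $ASA=\Sigma$, every invertible $g$ satisfies

$$A_S(g\Sigma g^\top)=gA_{g^\top Sg}(\Sigma)g^\top,\qquad \Phi_S(g\Sigma g^\top)=\Phi_{g^\top Sg}(\Sigma).\tag{1}$$

Thus $\mathcal W$ is invariant under congruences. Its elements are also *$1/2$-homogeneous*, meaning that $F(t\Sigma)=\sqrt t\,F(\Sigma)$ for $t>0$.

## 3 METHODOLOGY

### 3.1 An equation shared by all references

For a polynomial $q$ on $\mathrm{Sym}(d)$, let $q(\partial)$ be the constant-coefficient operator with $q(\partial)e^{\langle\Xi,\cdot\rangle}=q(\Xi)e^{\langle\Xi,\cdot\rangle}$. For $G\in\mathbb R^{d\times3}$, let $D_G$ be the operator with symbol $\det(G^\top\Xi G)^2$. Equivalently,

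$$D_GF(\Sigma)=\det(\partial_Z)^2F(\Sigma+GZG^\top)\big|_{Z=0},\qquad Z\in\mathrm{Sym}(3).\tag{2}$$

Call $F$ **$D$-harmonic** if $D_GF=0$ for every $G$, in the sense of distributions. For $d\le2$ this imposes nothing. For $d=3$ it is the single equation $\det(\partial)^2F=0$. The property is preserved by translations, derivatives, congruences, and locally uniform limits.

Two formulas connect this equation with transport. The first is a form of Cayley's identity (Gårding, 1948), derived in Lemma 1:

$$D_G(\det\Sigma)^a=a^2\big(a^2-\tfrac14\big)(a^2-1)\det(G^\top\Sigma^{-1}G)^2(\det\Sigma)^a.\tag{3}$$

The double zero at $a=0$ makes $\log\det$ a solution. The second follows from $\int_0^\infty\log(1+tx)t^{-3/2}dt=2\pi\sqrt x$:

$$\Phi_S(\Sigma)=\frac1{2\pi}\int_0^\infty\log\det(I+tS\Sigma)\,t^{-3/2}\,dt.\tag{4}$$

So $\Phi_S$ is a superposition of solutions, whatever the reference.

### 3.2 The closed span of all references

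**Theorem 1 (Exact range).** *Let $1<\kappa\le\infty$ and let $f$ be continuous on $\Omega_\kappa$. The following are equivalent.*

*(a) $f$ is a locally uniform limit of predictors in $\mathcal H$.*

*(b) $f=\alpha+F$, where $\alpha$ is constant and $F$ is $1/2$-homogeneous and $D$-harmonic.*

*In that case, $F$ is a locally uniform limit of linear combinations of the functions $\Phi_S$, with $S$ restricted to any prescribed nonempty open subset of $\Omega$.*

The main work is the implication from (b) to (a). Solutions can be approximated by polynomial solutions, but this destroys homogeneity. The integral in Equation 4 restores homogeneity, but it requires control along unbounded rays. The proof in Appendix B compresses those rays by a matrix Möbius map, which turns each log-determinant into a difference of two others.

**Corollary 1 (Dimension threshold).** *For $d=2$, every continuous function on the unit-trace covariances is a locally uniform limit of predictors. For $d\ge3$, the $1/2$-homogeneous signal $f_\star=(\det\Sigma)^{1/(2d)}$ has $\mathcal B_\infty>0$ under every input law whose density is bounded below on a nonempty open set.*

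Changing to another standard matrix geometry does not remove the obstruction. Given a continuous $\varphi:(0,\infty)\to\mathbb R$, define a *spectral unit* by

$$\Sigma\mapsto\operatorname{tr}[W\varphi(C+R\Sigma R^\top)],\qquad R\in\mathbb R^{m\times d},\quad C,W\in\mathrm{Sym}(m),\tag{5}$$

where $m$ is arbitrary and $\varphi$ acts on eigenvalues.

**Corollary 2 (Other geometries and shallow networks).** *A spectral unit is $D$-harmonic wherever $C+R\Sigma R^\top\succ0$. If $\varphi$ is not a polynomial, the locally uniform closure on $\Omega_\kappa$ of the span of the units with $C\succ0$ is exactly the space of continuous $D$-harmonic functions.*

Equation 5 includes BW, log-Euclidean, and affine-invariant tangent features (Barachant et al., 2012). It also includes one congruence layer followed by eigenvalue activations and a linear output (Huang & Van Gool, 2017). For $d\ge3$, such networks are not universal, regardless of their width, number of branches, or activation.

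### 3.3 When every reference leaves irreducible risk

Fix $S\in\Omega$ and let $\Sigma=S+rU$. Assume that $U$ takes values in a bounded open convex set $O\ni0$, where its density is bounded above and away from zero.

**Theorem 2 (Local risk after unlimited correction).** *Let $d\ge3$ and $f_\star=\alpha+F$, with $F$ smooth and $1/2$-homogeneous on $\Omega$. As $r\to0$,*

$$\mathcal B_\infty=r^{12}\,\mathcal C+o(r^{12}),$$

*where, with derivatives taken as distributions on $O$,*

$$\mathcal C=\min\big\{\mathbb E\,e(U)^2:\ \partial_Se\text{ is constant},\ \ D_Ge\equiv D_GF(S)\text{ for all }G\big\}.\tag{6}$$

*The coefficient is positive exactly when $D_GF(S)\ne0$ for some $G$.*

References can therefore match every Taylor term of such a signal through degree five. Correction can be very accurate on concentrated data, and its first unavoidable error appears in degree six.

### 3.4 Which covariance families can be fully corrected

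The equation becomes more restrictive as the degree grows. For $k\ge1$, set

$$\mathcal S_k=\operatorname{span}\{U\mapsto\operatorname{tr}[(BU)^k]:B\in\mathrm{Sym}(d)\},$$

and let $\mathcal J_k$ consist of the polynomials $\sum_{j=0}^kp_j(\Sigma-I)$ with $p_k\in\mathcal S_k$ and

$$p_j=\frac{\partial_Ip_{j+1}}{1/2-j},\qquad 0\le j<k.\tag{7}$$

**Proposition 1 (Taylor polynomials of predictors).** *Let $d\ge2$. The degree-$k$ Taylor polynomials at $I$ of elements of $\mathcal W$ are exactly the elements of $\mathcal J_k$, and each is attained by a finite combination of the $\Phi_S$. Moreover,*

$$J_k:=\dim\mathcal J_k=\sum_{|\lambda|=k,\ \lambda_3\le1}\ \prod_{1\le i<j\le d}\frac{2(\lambda_i-\lambda_j)+j-i}{j-i}\ \asymp\ k^{2d-2},$$

*where $\lambda$ runs over partitions with at most $d$ parts and the constants depend on $d$.*

For unrestricted $1/2$-homogeneous functions the exponent would be $d(d+1)/2-1$. Say that $\mathcal H$ is *universal on* $\mathcal M\subseteq\Omega$ if it is dense in $C(K)$ for every compact $K\subseteq\mathcal M$.

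**Theorem 3 (Universality on covariance families).** *Let $d\ge2$.*

*(a) Let $\mathcal M\subseteq\Omega$ be a smooth submanifold of dimension greater than $2d-2$. For every input law with a positive continuous density on $\mathcal M$, some nonzero, continuous, compactly supported signal is orthogonal to all of $\mathcal H$. In particular, $\mathcal H$ is not universal on $\mathcal M$.*

*(b) Let $\mathcal L\subseteq\mathrm{Sym}(d)$ be a linear subspace that meets $\Omega$, and put*

$$\mathcal M_\pm=\{\Sigma\in\Omega:\Sigma^{\pm1}\in\mathcal L,\ \operatorname{tr}\Sigma=1\}.$$

*For either sign, $\mathcal H$ is universal on $\mathcal M_\pm$ if and only if there are $x,y\in\mathbb R^d$ for which $X\mapsto(Xx,Xy)$ is injective on $\mathcal L$. In that case no intercept is needed.*

The signal in (a) has best population $R^2$ equal to zero over all collections of references. Section 4.2 shows that the threshold $2d-2$ is sharp.

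### 3.5 Fitting all references at once

After rescaling, any compact set of inputs lies in $K_\theta=\{\Sigma:\|\Sigma-I\|_{\mathrm{op}}\le\theta\}$ for some $0<\theta<1$. Let $\mathcal F$ be the closed convex hull in $C(K_\theta)$ of

$$f_{S,B}(\Sigma)=\operatorname{tr}[BSA_S(\Sigma)],\qquad S\in\Omega,\quad B\in\mathrm{Sym}(d),\quad\operatorname{tr}(BSB)\le1.$$

Here $f_{S,B}$ pairs the transport map with the tangent vector $x\mapsto Bx$, whose Wasserstein norm is at most one. The references may be arbitrarily close to singular. Write $\mathcal R(f)=\mathbb E\{Y-f(\Sigma)\}^2$, and define the best worst-case error of $N$ arbitrary features by

$$w_N=\inf_{\dim\mathcal E\le N}\ \sup_{f\in\mathcal F}\ \operatorname{dist}_{L^2(P)}(f,\mathcal E).$$

**Algorithm 1** Reference-free regression

**Require:** $n\ge2$ i.i.d. pairs $(\Sigma_i,Y_i)$ with $\Sigma_i\in K_\theta$, and a bound $\mathbb E(Y^2\mid\Sigma)\le L^2$.

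1. Set $k=\lceil\log n/\log(1/\theta)\rceil$ and build a basis of $\mathcal J_k$ from Equation 7.
2. Fit minimum-norm least squares on this basis and an intercept.
3. Return the fitted function $\widehat f$, truncated to $[-L,L]$.

**Theorem 4 (Optimal features and risk).** *Let $d\ge2$ and let $P$ be supported in $K_\theta$.*

*(a) Every $f\in\mathcal F$ is within uniform distance $\epsilon_k=d\theta^{k+1}/(1-\theta)$ of $\mathcal J_k$. For a constant $C=C(d,\theta,L)$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal R(\widehat f)-\inf_{\alpha\in\mathbb R,\,f\in\mathcal F}\mathcal R(\alpha+f)\le C\,\frac{(\log n)^{2d-2}}n.$$

*(b) If $P$ has a density bounded below on a nonempty open set, there are $c,C>0$ such that, for all $N\ge1$,*

$$\exp\big(-CN^{1/(2d-2)}\big)\le w_N\le C\exp\big(-cN^{1/(2d-2)}\big).$$

*(c) If, in addition, $Y=f(\Sigma)+\epsilon$ with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$, then, as $n\to\infty$,*

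$$\inf_{\widetilde f}\sup_{f\in\mathcal F}\mathbb E\|\widetilde f-f\|^2_{L^2(P)}\asymp\frac{(\log n)^{2d-2}}n,$$

*where the infimum is over all estimators.*

Part (a) does not assume that the model is correct, and it involves no search over references. The lower bound in (c) concerns mixtures, since a single unknown reference gives a parametric model.

## 4 EXAMPLES

### 4.1 Exact covariance mechanisms

Marginal standard deviations $\Sigma_{ii}^{1/2}$ and conditional standard deviations $[(\Sigma^{-1})_{ii}]^{-1/2}$ are limits of predictors in every dimension (Appendix D.2). The geometric mean of the principal standard deviations is not, once $d\ge3$. For $d=3$, Equation 3 gives

$$\det(\partial)^2(\det\Sigma)^{1/6}\big|_{\Sigma=I}=\frac{35}{5832},$$

so the coefficient in Theorem 2 is positive.

The unit-trace covariances have dimension greater than $2d-2$ exactly when $d\ge3$. Normalizing the positive and negative parts of the signed measure $f_\star\,dP$ from Theorem 3(a) then gives two mutually singular laws. They have the same expected tangent features at every reference and the same Fréchet function $S\mapsto\mathbb E\,d^2_{\mathrm{BW}}(S,\Sigma)$.

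### 4.2 Graphical and stationary models

Let $\mathcal L$ consist of the symmetric matrices supported on the diagonal and on the edges of a graph. Then *$\mathcal H$ is universal on $\mathcal M_\pm$ exactly when the graph is a forest.*

For a forest, take $x=\mathbf 1$ and let $y$ have distinct entries. If $Xx=Xy=0$, then $\sum_{j\ne i}X_{ij}(y_j-y_i)=0$ at each vertex $i$. The edges with $X_{ij}\ne0$ thus form a forest without a leaf, so there are none. Then $X\mathbf 1=0$ gives $X=0$.

If the graph has a cycle on $m$ vertices, the matrices supported on that cycle form a space of dimension $2m$. Their images $(u,v)=(Xx,Xy)\in\mathbb R^{2m}$ satisfy $y^\top u=x^\top v$. Either this constraint is nontrivial or the map is zero, so injectivity fails.

A tree gives a universal family of dimension $2d-2$, which proves that Theorem 3(a) is sharp. Toeplitz covariances also satisfy the criterion, with $x=e_1$.

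### 4.3 Removing the bias with blocks

A block of $m$ independent observations from $\mathcal N(0,\Sigma)$ has covariance $I_m\otimes\Sigma$. Apply tangent regression to this covariance, with references in dimension $md$. The two vectors in Theorem 3(b) split into $2m$ vectors in $\mathbb R^d$, and injectivity holds exactly when these span $\mathbb R^d$. Hence *block regression is universal on unit-trace covariances if and only if $m\ge d/2$.*

For such $m$, the criterion also holds for $\mathcal L=\{(I_m\otimes X)\oplus c:X\in\mathrm{Sym}(d),\,c\in\mathbb R\}$. Since no intercept is needed, homogeneity transfers the conclusion to the slice $c=1$. Appending one independent standard normal coordinate to each block therefore gives universality on all of $\Omega$, still with a linear readout.

## 5 CONCLUSION AND LIMITATIONS

Scaling and one determinantal system describe everything that linear BW regression can approximate. They identify the bias that survives reference learning, the linear covariance models on which that bias disappears, and the statistical cost of using every reference.

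The results assume exact covariances and Gaussian references. The rates hold for fixed $d$, and the feature count in Algorithm 1 can be large, so the algorithm is mainly a benchmark for low dimensions. The universality statements give no rates. We report no experiments and do not assess how large the remaining bias is in applications.

## A CLASSICAL TOOLS AND POLYNOMIAL SOLUTIONS

### A.1 Cited results

Let $\Delta_j$ be the $j$th leading principal minor. For a partition $\lambda$ with at most $d$ parts, padded with zeros, put $\Delta_\lambda=\prod_{j\le d}\Delta_j^{\lambda_j-\lambda_{j+1}}$. Let $\mathcal P_\lambda$ be the span of $X\mapsto\Delta_\lambda(gXg^\top)$ over $g\in GL_d$. The Fischer inner product on real polynomials is $(p,q)=[p(\partial)q](0)$.

**Zonal decomposition** (Faraut & Korányi, 1994, Chapters XI–XII). The polynomials on $\mathrm{Sym}(d)$ are the orthogonal direct sum of the $\mathcal P_\lambda$. These are pairwise inequivalent irreducible representations of $GL_d$, with highest weights $2\lambda$. If $K_\lambda$ is the reproducing kernel of $\mathcal P_\lambda$, then for $X$ near zero,

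$$\det(I-BX)^{-\nu}=\sum_\lambda(\nu)_\lambda K_\lambda(X,B),\qquad(\nu)_\lambda=\prod_i\prod_{j=1}^{\lambda_i}\Big(\nu+j-1-\frac{i-1}2\Big).\tag{8}$$

**Malgrange–Ehrenpreis approximation** (Hörmander, 1990, Section 7.6). On an open convex set, every smooth solution of a finite constant-coefficient system $q_i(\partial)F=0$ is a limit of finite sums of exponential-polynomial solutions. The convergence is locally uniform with all derivatives.

Exponential polynomials are entire. If each $q_i$ is homogeneous, the homogeneous Taylor terms of a solution are again solutions. For real homogeneous $q_i$, real polynomial solutions are therefore dense. We refer to this consequence as *polynomial approximation*. It applies to the $D_G$, whose symbols span a finite-dimensional space.

We also use the fact that a closed subspace of $C(K)$ containing a smoothly parametrized family contains its parameter derivatives.

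### A.2 Two consequences

**Lemma 1.** *Equation 3 holds. Wherever $M=C+R\Sigma R^\top\succ0$, the function $\log\det M$ and all spectral units are $D$-harmonic.*

*Proof.* Put $V=G^\top R^\top M^{-1}RG$. Replacing $\Sigma$ by $\Sigma+GZG^\top$ multiplies $\det M$ by $\det(I_3+VZ)$. Apply Equation 8 in dimension three, and pair it with $\det^2\in\mathcal P_{(2,2,2)}$. Equation 2 gives

$$D_G(\det M)^a=(-a)_{(2,2,2)}(\det V)^2(\det M)^a,\qquad(-a)_{(2,2,2)}=a^2(a^2-\tfrac14)(a^2-1).$$

This proves Equation 3. Differentiating at $a=0$ gives $D_G\log\det M=0$.

For any symmetric $C$, apply this to $\log\det(I+\tau M)$ with small $\tau\ge0$. Expanding in $\tau$ shows that $\operatorname{tr}M^j$ is $D$-harmonic. Differentiating in $C$ shows the same for $\operatorname{tr}(WM^{j-1})$. Finally, approximate $\varphi$ by polynomials on compact intervals. □

**Lemma 2.** *For $k\ge1$, the space of $D$-harmonic forms of degree $k$ is*

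$$\mathcal S_k=\bigoplus_{|\lambda|=k,\ \lambda_3\le1}\mathcal P_\lambda.$$

*Proof.* Differentiating Equation 8 at $\nu=0$ gives

$$\frac1k\operatorname{tr}[(BX)^k]=\sum_{|\lambda|=k}c_\lambda K_\lambda(X,B),\qquad c_\lambda=\prod_{(i,j)\in\lambda\setminus\{(1,1)\}}\Big(j-1-\frac{i-1}2\Big).$$

The zero factors occur in the boxes $(3,2),(5,3),\ldots$, so $c_\lambda\ne0$ exactly when $\lambda_3\le1$. A form $\sum p_\lambda$ is orthogonal to $\mathcal S_k$ exactly when $\sum c_\lambda p_\lambda=0$. This proves the displayed equality, and Lemma 1 shows that $\mathcal S_k$ is $D$-harmonic for $B\succ0$, hence for all $B$ by polynomial dependence.

The $D$-harmonic forms are invariant under congruence, so they form a sum of spaces $\mathcal P_\lambda$. Suppose that $\lambda_3\ge2$. The nonzero polynomial $p(Z)=\Delta_\lambda(Z\oplus I_{d-3})$ is then divisible by $(\det Z)^2$. Since $(p,p)>0$, we have $\det(\partial_Z)^2p\ne0$. Hence $\Delta_\lambda$ is not $D$-harmonic. □

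## B PROOFS OF THE RANGE RESULTS

### B.1 Proof of Theorem 1

Suppose that $h_n=\alpha_n+F_n\to f$ with $F_n\in\mathcal W$. Then $\alpha_n=2h_n(I)-h_n(4I)$ converges. Each $F_n$ is $1/2$-homogeneous and, by Lemma 1, $D$-harmonic. Both properties pass to the limit, which proves (b).

Conversely, let $F$ be as in (b). Fix a compact $K\subset\Omega_\kappa$, and let $\kappa'<\kappa$ be the largest condition number in $K$. Let $\mathcal V$ be the closed span of $\{\Phi_S:S\in\Omega\}$ in $C(K)$. We show that $F\in\mathcal V$.

*Step 1: smoothing.* Let $\chi$ be a smooth probability density for Haar measure on $GL_d$, supported near $I$. Set

$$F^\chi(\Sigma)=\int F(g\Sigma g^\top)\chi(g)\,dg=\int F(uu^\top)\chi(u\Sigma^{-1/2})\,du.\tag{9}$$

For small support, this is defined on a cone $\Omega_{\kappa''}\supset K$. The first expression shows that it is $1/2$-homogeneous and $D$-harmonic. The second shows that it is smooth. It tends to $F$ uniformly on $K$ as the support shrinks. After decreasing $\kappa$, we may thus assume that $F$ is smooth.

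*Step 2: an integral representation.* For $\delta\ge0$, put $X_{t,\delta}=t\Sigma(I+\delta t\Sigma)^{-1}$ and

$$(T_\delta H)(\Sigma)=\int_0^\infty\{H(X_{t,\delta})-H(0)\}\,t^{-3/2}\,dt.$$

Take $H(X)=-\partial_IF(I+X)$, which is smooth and $D$-harmonic on the convex set $\Omega_\kappa-I$. The function $\partial_IF$ is homogeneous of degree $-1/2$. Substituting $\tau=1/t$ gives

$$(T_0H)(\Sigma)=\int_0^\infty\frac d{d\tau}\{F(\tau I)-F(\tau I+\Sigma)\}\,d\tau=F(\Sigma),$$

because the expression in braces tends to $-F(\Sigma)$ at zero and is $O(\tau^{-1/2})$ at infinity.

For $\Sigma\in K$, both $X_{t,\delta}$ and $I+X_{t,\delta}$ have condition number at most $\kappa'$. By homogeneity, $\partial_IF$ and its gradient are bounded on the convex set of matrices $\succeq I$ with condition number at most $\kappa'$. Since $\|X_{t,\delta}\|\le t\|\Sigma\|$,

$$|H(X_{t,\delta})-H(0)|\le C\min(t,1)$$

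uniformly in $\delta\ge0$ and $\Sigma\in K$. For each $t$, the integrand converges uniformly on $K$ as $\delta\to0$. Dominated convergence gives $T_\delta H\to F$ in $C(K)$. It suffices to prove that $T_\delta H\in\mathcal V$ for fixed $\delta>0$.

*Step 3: reduction to polynomials.* All the matrices $X_{t,\delta}$ lie in the compact convex set

$$\Gamma=\{X:0\preceq X\preceq I/\delta,\ \lambda_{\max}(X)\le\kappa'\lambda_{\min}(X)\}\subset\Omega_\kappa-I,$$

which contains zero. Also $\|X_{t,\delta}\|\le C_\delta\min(t,1)$. For every $H'$ that is $C^1$ near $\Gamma$, it follows that

$$\|T_\delta H'\|_{C(K)}\le C'_\delta\sup_\Gamma\|\nabla H'\|.\tag{10}$$

By polynomial approximation, $H$ is a limit in $C^1(\Gamma)$ of $D$-harmonic polynomials. The operator $T_\delta$ kills constants. By Lemma 2, it remains to treat the polynomials $\operatorname{tr}[(BX)^k]$.

*Step 4: the polynomials produce references.* For small $\tau$, put $H_\tau(X)=\log\det(I+\tau BX)$. Then

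$$H_\tau(X_{t,\delta})=\log\det\{I+t(\delta I+\tau B)\Sigma\}-\log\det(I+t\delta\Sigma).$$

Equation 4 yields

$$T_\delta H_\tau=2\pi(\Phi_{\delta I+\tau B}-\Phi_{\delta I})\in\mathcal V.$$

The power series of $H_\tau$ in $\tau$ converges in $C^1(\Gamma)$, with coefficients $(-1)^{k-1}\operatorname{tr}[(BX)^k]/k$. By Equation 10, $T_\delta$ maps each coefficient into $\mathcal V$. Hence $F\in\mathcal V$, and exhausting $\Omega_\kappa$ by compact sets proves (a).

Finally, let a signed measure $\nu$ on $K$ annihilate $\Phi_S$ for all $S$ in a nonempty open set. The function $S\mapsto\int\Phi_S\,d\nu$ is real analytic on the connected set $\Omega$, so it vanishes identically. By Hahn–Banach, the references in that open set already generate $\mathcal V$. □

### B.2 Proofs of Corollaries 1 and 2

For $d=2$, extend the given function $1/2$-homogeneously and apply Theorem 1. For $d\ge3$, suppose that $\mathcal B_\infty=0$. Predictors then converge to $f_\star$ as distributions on the open set where the density is bounded below, so $f_\star$ is $D$-harmonic there. This contradicts Equation 3 with $a=1/(2d)$ and $G$ of rank three.

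The first claim of Corollary 2 is Lemma 1. For density we follow Leshno et al. (1993). Put $\psi(x)=\int\varphi(x+y)\chi(y)\,dy$ with $\chi\in C_c^\infty(0,\infty)$. The closed span contains $\operatorname{tr}\psi(cI+\tau S^{1/2}\Sigma S^{1/2})$ for $c>0$ and $\tau\ge0$. Since $\varphi$ is not a polynomial, for each $k\ge0$ we can choose $\chi$ and $c$ with $\psi^{(k)}(c)\ne0$. Differentiating at $\tau=0$ gives $\operatorname{tr}[(S\Sigma)^k]$ for every $S\succ0$. By Lemma 2, these functions span the $D$-harmonic polynomials. Mollification and polynomial approximation complete the proof. □

## C PROOFS OF THE LOCAL RESULTS

### C.1 Proof of Proposition 1

Let $F$ be smooth and $1/2$-homogeneous, and let $p_j(U)$ be the degree-$j$ Taylor term of $F(I+U)$. Euler's identity gives $\partial_Ip_{j+1}+jp_j=p_j/2$, which is Equation 7. If $F$ is $D$-harmonic, then $p_k\in\mathcal S_k$ by Lemma 2. Let $\mathcal U_k\subseteq\mathcal S_k$ be the space of terms $p_k$ arising from smooth, $1/2$-homogeneous, $D$-harmonic functions on $\Omega$.

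*Every element of $\mathcal S_k$ occurs.* Call $(w,\ell)$ a *good pair* if $w$ is a form, $\ell$ is a linear form positive on $\Omega$, and $w\ell^a$ is $D$-harmonic for every real $a$. It suffices to check $a\in\mathbb N$, because $\ell^{6-a}D_G(w\ell^a)$ is polynomial in $a$. Good pairs are preserved by congruence. They are also preserved by replacing $w$ with $\partial_Iw$, since

$$(\partial_Iw)\ell^a=\partial_I(w\ell^a)-a\ell(I)w\ell^{a-1}.$$

We claim that $w\ell^{k-j}\in\mathcal U_k$ for each good pair with $j=\deg w\le k$. Normalize $\ell(I)=1$. The degree-$k$ Taylor term of $w\ell^{1/2-j}$ is

$$\sum_{i=0}^j\binom{1/2-j}{k-j+i}\frac{\partial_I^iw}{i!}\,\ell^{k-j+i}\in\mathcal U_k.$$

The terms with $i\ge1$ lie in $\mathcal U_k$ by induction on $j$. The coefficient at $i=0$ is nonzero, which proves the claim.

Now let $w=1$ or $w=\Delta_m$ with $m\ge3$. By the zonal decomposition in dimension two, any polynomial $p$ in the leading $2\times2$ block is a combination of congruence images of $\Delta_1^a\Delta_2^b$ under $GL_2\oplus I$. These congruences only rescale $w$, so $wp$ is $D$-harmonic by Lemma 2. Thus $(w,\langle\Xi,\cdot\rangle)$ is good whenever $\Xi\succeq0$ is nonzero and supported in that block.

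The powers of these linear forms span all forms on the block. Every $\Delta_\lambda$ with $\lambda_3\le1$ is such a product $wp$. Applying the claim to these pairs and their congruence images gives $\mathcal P_\lambda\subseteq\mathcal U_k$ when $|\lambda|=k$. Hence $\mathcal U_k=\mathcal S_k$.

*Finite combinations suffice.* Let $\mathcal J'$ be the span of the degree-$k$ Taylor polynomials of the $\Phi_S$. It is finite-dimensional and hence closed. Given $F$ as in the definition of $\mathcal U_k$, Theorem 1 supplies combinations $F_n$ of the $\Phi_S$ that converge to $F$. By Equations 1 and 9, the Taylor polynomial of $F_n^\chi$ lies in $\mathcal J'$. The second expression in Equation 9 gives $F_n^\chi\to F^\chi$ with all derivatives. The first gives $F^\chi\to F$ with all derivatives as $\chi$ concentrates. Thus $\mathcal J'=\mathcal J_k$.

*Dimension.* We have $J_k=\dim\mathcal S_k$, so Lemma 2 and Weyl's dimension formula give the stated sum. It has $O(k)$ terms. In each, the $2d-3$ factors with $i\le2$ are $O(k)$ and the others are bounded. For the two-row partitions with $k/4\le\lambda_2\le k/3$, all $2d-3$ factors have order $k$. This proves $J_k\asymp k^{2d-2}$. □

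### C.2 Proof of Theorem 2

By Equation 1 we may assume that $S=I$. Let $\mathcal N$ be the closed subspace of $D$-harmonic $g\in L^2(O)$ for which $\partial_Ig$ is constant.

*Feasibility.* Every quintic form is $D$-harmonic. By Proposition 1 and Equation 7, some $h\in\mathcal W$ has the same degree-five Taylor polynomial as $F$. Thus

$$(F-h)(I+rU)=r^6p(U)+O(r^7)$$

uniformly on $O$, for a sextic form $p$. Equation 7 gives $\partial_Ip=0$, and $D_Gp=D_GF(I)$. The feasible set in Equation 6 is therefore $p+\mathcal N$. The minimum is attained, and it is zero exactly when all the $D_GF(I)$ vanish.

*Upper bound.* Polynomials are dense in $\mathcal N$. Indeed, replace $g$ by $g(s\,\cdot)$ with $s\uparrow1$, mollify, and apply polynomial approximation on a convex neighborhood of $\overline O$ to the system consisting of all $D_G$ and $\partial_B\partial_I$.

The homogeneous components of a polynomial in $\mathcal N$ also lie in $\mathcal N$. Let $g$ be such a component, of degree $k$. If $k\ge2$, then $\partial_Ig=0$, so $g(\Sigma-I)\in\mathcal J_k$. Proposition 1 gives $h_g\in\mathcal H$ with $r^{-k}h_g(I+rU)\to g(U)$ uniformly. For $k\le1$ the same holds after adjusting the intercept.

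Subtracting the predictors $r^{6-k}h_g$ from $\alpha+h$ makes the residual, divided by $r^6$, converge to any prescribed polynomial in $p+\mathcal N$. Hence $\limsup r^{-12}\mathcal B_\infty\le\mathcal C$.

*Lower bound.* Choose $h_r\in\mathcal H$ whose risk is within $r^{13}$ of the infimum, and put $e_r(U)=r^{-6}(f_\star-h_r)(I+rU)$. By the upper bound, these functions are bounded in $L^2(O)$. Lemma 1 and Euler's identity give

$$D_Ge_r(U)=(D_GF)(I+rU),\qquad\partial_Ie_r+r\big(\langle U,\nabla e_r\rangle-\tfrac12e_r\big)=\text{constant}.$$

Pass to the limit in the first identity and in all first derivatives of the second. Every weak limit point of $e_r$ is then feasible in Equation 6. Weak lower semicontinuity gives $\liminf r^{-12}\mathcal B_\infty\ge\mathcal C$. □

## D PROOF OF THEOREM 3

### D.1 Smooth families

Let $m=\dim\mathcal M>2d-2$, and choose $k$ with $J_k+1<\binom{k+m}m$. Work in a chart of $\mathcal M$. Let $V_z$ be the space of vectors of derivatives of order at most $k$, at the point $z$, of the restricted predictors. Proposition 1 and Equation 1 give $\dim V_z\le J_k+1$, so $V_z$ is a proper subspace.

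Choose $z_0$ where this dimension is largest. Predictors that give a basis at $z_0$ also give a basis nearby, so $V_z$ varies smoothly near $z_0$. A nonzero smooth section of $V_z^\perp$ defines a nonzero linear differential operator $E$ that annihilates every predictor there.

Choose a test function $\chi$ in this neighborhood with $u=E^*\chi\ne0$, where $E^*$ is the formal adjoint. Then $\int uh\,dz=0$ for every $h\in\mathcal H$. Dividing $u$ by the input density gives the required signal. □

### D.2 Linear models

Put $X=\Sigma^{\pm1}$ and $s=\pm1/2$. Identify continuous functions on $\mathcal M_\pm$ with their $s$-homogeneous extensions to $X\in\mathcal L\cap\Omega$. This identification preserves locally uniform convergence. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and set

$$\pi(x,y)=\Pi(xx^\top+yy^\top).$$

A matrix $X\in\mathcal L$ is orthogonal to the range of $d\pi(x,y)$ exactly when $Xx=Xy=0$. The stated criterion thus says that $d\pi$ is surjective somewhere.

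*Sufficiency.* Let $\ell=\langle xx^\top+yy^\top,\cdot\rangle\ne0$. The symbols of the $D_G$ vanish on matrices of rank at most two, so $\ell^k\in\mathcal S_k$. Hence $\ell(\Sigma^{-1})^k$ is a combination of the functions $\operatorname{tr}[(B\Sigma^{-1})^k]$. These are multiples of $\partial_B^k\log\det\Sigma$ and so are $D$-harmonic. By Weierstrass approximation, $\ell(\Sigma^{\pm1})^s$ is $D$-harmonic on $\Omega$. It is also $1/2$-homogeneous, so it lies in the closure of $\mathcal W$ by Theorem 1.

If $d\pi$ is surjective somewhere, the restrictions of these forms fill a neighborhood of some $\ell_0$ in $\mathcal L^*$. Differentiating $\ell^s$ in $\ell$ shows that the closure contains $w\ell_0^{s-k}$ for every form $w$ of degree $k$ on $\mathcal L$. The ratios $w/\ell_0^k$ span a unital algebra that separates rays. The Stone–Weierstrass theorem gives universality, without an intercept.

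*Necessity.* Suppose that $d\pi$ is nowhere surjective. Then $\dim\mathcal L\ge2$, since a line through a positive definite matrix satisfies the criterion. By the Jacobian criterion, the coordinates of $\pi$ are algebraically dependent. They are quadratic forms, so $q\circ\pi=0$ for some nonzero form $q$ on $\mathcal L$.

The polynomial $\widetilde q=q\circ\Pi$ vanishes at $xx^\top+yy^\top$ for all complex $x,y$, that is, on all complex symmetric matrices of rank at most two. These matrices are the common zeros of the symbols $\det(G^\top\Xi G)^2$. By the Nullstellensatz, some power $\widetilde q^{\,b}$ lies in the ideal generated by the symbols.

The operator $E=\widetilde q^{\,b}(\partial)$ therefore annihilates $D$-harmonic functions, and it differentiates only along $\mathcal L$. For $F\in\mathcal W$, the function $X\mapsto F(X^{\pm1})$ is a sum of spectral units, because

$$A_S(X^{-1})=S^{-1/2}(S^{-1/2}XS^{-1/2})^{-1/2}S^{-1/2}.$$

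Thus $E$ annihilates it. The intercept extends to a multiple of $\tau(X)=(\operatorname{tr}X^{\pm1})^{1/2}$. Universality would force $Eu\in\mathbb R\,E\tau$ for every continuous $s$-homogeneous $u$ on $\mathcal L\cap\Omega$. However, if $j$ is the order of $E$, then

$$E\langle\Xi,X\rangle^s=s(s-1)\cdots(s-j+1)\,\widetilde q(\Xi)^b\langle\Xi,X\rangle^{s-j}.$$

Two matrices $\Xi\succ0$ with $\widetilde q(\Xi)\ne0$ and nonproportional projections $\Pi\Xi$ give linearly independent right-hand sides. This is a contradiction. □

## E PROOF OF THEOREM 4

### E.1 Upper bounds

After an orthogonal change of basis, let $S=\operatorname{diag}(s_1^2,\ldots,s_d^2)$ with $s_a>0$. Put $R_t=(tI+S)^{-1}$ and $\Sigma=I+U$. Insert the Neumann series for the resolvent into

$$M^{1/2}=\frac1\pi\int_0^\infty\{I-t(tI+M)^{-1}\}t^{-1/2}\,dt,\qquad M=S+S^{1/2}US^{1/2}.$$

This gives the Taylor expansion $A_S(I+U)=\sum_{j\ge0}A_j$, where $A_0=S^{-1/2}$ and

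$$A_j=\frac{(-1)^{j-1}}\pi\int_0^\infty t^{1/2}R_tU(SR_tU)^{j-1}R_t\,dt\qquad(j\ge1).$$

Since $\|SR_t\|_{\mathrm{op}}\le1$ and $\|U\|_{\mathrm{op}}\le\theta$, for $j\ge1$ we have

$$|(A_j)_{ab}|\le\frac{\theta^j}\pi\int_0^\infty\frac{t^{1/2}\,dt}{(t+s_a^2)(t+s_b^2)}=\frac{\theta^j}{s_a+s_b}.$$

Hence $\|S^{1/2}A_j\|_F\le d\theta^j$, which also holds for $j=0$. Since $\|BS^{1/2}\|_F\le1$, the degree-$j$ term of $f_{S,B}$ is at most $d\theta^j$ in absolute value.

Thus $|f_{S,B}|\le d/(1-\theta)$, and $f_{S,B}$ is within $\epsilon_k$ of its Taylor polynomial, which lies in $\mathcal J_k$. The bounds on the norm and on the distance to $\mathcal J_k$ pass to the closed convex hull. Taking the largest $k$ with $J_k\le N$ proves the upper bound in (b), with small $N$ absorbed into the constant.

Theorem 1 of Mourtada et al. (2021) states that if $\mathbb E(Y^2\mid\Sigma)\le L^2$, least squares on $J$ features, truncated at $L$, has expected risk at most that of the best linear predictor plus $8L^2J/(n+1)$. The best risk over $\mathbb R+\mathcal F$ is at most $L^2$. By the triangle inequality for $\sqrt{\mathcal R}$, the excess risk in (a) is at most

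$$2L\epsilon_k+\epsilon_k^2+\frac{8L^2(J_k+1)}{n+1}.$$

The choice of $k$ gives $\epsilon_k=O(1/n)$. This proves (a) and the upper bound in (c).

### E.2 A large Euclidean ball inside the model

**Lemma 3.** *Under the assumption of (b), there is $C$ such that, for each $k\ge1$, the class $\mathcal F$ contains the centered $L^2(P)$ ball of radius $C^{-k}$ in a subspace of dimension $m_k=\lceil J_k/2\rceil$.*

*Proof.* We use upper-triangular entries as coordinates, and constants may change from line to line but never depend on $k$. We need a standard comparison of norms. On a fixed nonempty bounded open set, the $L^2$ norm, the supremum norm, and the Euclidean coefficient norm of a polynomial of degree at most $j$ agree within a factor $C^{j+1}$. This follows by expanding in tensor Legendre polynomials on a cube inside the set.

*Step 1: Taylor coefficients in the reference.* Write

$$\Phi_{I+B}(\Sigma)=\sum_\gamma\phi_\gamma(\Sigma)B^\gamma.$$

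Analyticity and compactness give $|\phi_\gamma|\le C^{|\gamma|+1}$ on $K_\theta$. Since $\Phi_{I+B}(\Sigma)=\Phi_\Sigma(I+B)$, Proposition 1 shows that the forms $\sum_{|\gamma|=k}\phi_\gamma(\Sigma)B^\gamma$ span $\mathcal S_k$ as $\Sigma$ ranges over $\Omega$. Equality of row and column rank shows that the functions $\phi_\gamma$ with $|\gamma|=k$ span a space of dimension $J_k$.

*Step 2: integrality makes the rank quantitative.* Put $\Sigma=R^2$ with $R\succ0$, so that $\Phi_{I+B}(\Sigma)=\operatorname{tr}(R^2+RBR)^{1/2}$. Let $\Lambda_R(Z)=RZ+ZR$ act on $\mathbb R^{d\times d}$, and let $Q(R)=\det\Lambda_R>0$. The term $Z_j$ of degree $j$ in $B$ of the matrix square root satisfies

$$\Lambda_RZ_1=RBR,\qquad\Lambda_RZ_j=-\sum_{i=1}^{j-1}Z_iZ_{j-i}\quad(j\ge2).$$

By Cramer's rule and induction, $Q^{2j-1}Z_j$ has entries that are integer polynomials in $(R,B)$. Each $Z_j$ is homogeneous of degree one in $R$. For $|\gamma|=k$, it follows that $Q(R)^{2k-1}\phi_\gamma(R^2)$ is an integer polynomial of degree at most $2d^2k$.

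Let $\mathbf N$ be the integer matrix whose columns are the coefficient vectors of these polynomials. It has rank $J_k$. Take a small ball of matrices $R$ whose squares lie where the input density is bounded below. On it, $Q$ and the Jacobian of $R\mapsto R^2$ lie between positive constants. The comparison of norms gives

$$\|\mathbf N\|_{\mathrm{op}}\le C^k,\qquad\Big\|\sum_{|\gamma|=k}a_\gamma\phi_\gamma\Big\|_{L^2(P)}\ge C^{-k}|\mathbf Na|.$$

Let $\sigma_1\ge\cdots\ge\sigma_{J_k}$ be the nonzero singular values of $\mathbf N$. By Cauchy–Binet, the square of their product is the sum of the squared $J_k\times J_k$ minors, which is a positive integer. Therefore $\sigma_1\ge1$ and

$$1\le\sigma_1^{m_k-1}\sigma_{m_k}^{J_k-m_k+1}.$$

Since $m_k-1\le J_k-m_k+1$, we get $\sigma_{m_k}\ge1/\sigma_1\ge C^{-k}$. On some subspace of coefficient vectors of dimension $m_k$, we thus have

$$\Big\|\sum a_\gamma\phi_\gamma\Big\|_{L^2(P)}\ge C_1^{-k}|a|.\tag{11}$$

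*Step 3: replacing derivatives by actual references.* Fix $|\gamma|=k$. By the comparison of norms and finite-dimensional duality, there is a finitely supported signed measure $\nu_\gamma$ on the unit cube that extracts the coefficient of $B^\gamma$ from every polynomial of degree at most $2k$ and has total variation at most $C^k$. For small $\eta>0$, put

$$\psi_\gamma=\eta^{-k}\int\Phi_{I+\eta B}\,d\nu_\gamma(B).$$

The Taylor remainder of $\Phi_{I+\eta B}$ after degree $2k$ is at most $(C\eta)^{2k}$. Hence $\|\psi_\gamma-\phi_\gamma\|_\infty\le(C\eta)^k$, with $C$ independent of $\eta$. There are at most $C^k$ indices $\gamma$. We can therefore fix $\eta$, independently of $k$, so that Equation 11 holds for the $\psi_\gamma$ with an extra factor $1/2$.

The class $\mathcal F$ is symmetric and convex, and it contains $\Phi_S/\sqrt{\operatorname{tr}S}$. Thus $\sum a_\gamma\psi_\gamma\in C^k|a|\,\mathcal F$. Together with the lower bound on its norm, this proves the lemma. □

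### E.3 Lower bounds

If $\dim\mathcal E<m_k$, the ball in Lemma 3 contains a function of norm $C^{-k}$ orthogonal to $\mathcal E$. Choosing $k=O(N^{1/(2d-2)})$ with $m_k>N$ completes the proof of (b).

For (c), take $k=\lfloor c\log n\rfloor$ and an orthonormal basis $e_1,\ldots,e_{m_k}$ of the subspace in Lemma 3. For small $c$ and large $n$, we have $\sigma\sqrt{m_k/n}\le C^{-k}$. The class $\mathcal F$ then contains

$$f_\omega=\frac\sigma{\sqrt n}\sum_i\omega_ie_i,\qquad\omega\in\{0,1\}^{m_k}.$$

Neighboring vertices give sample laws with Kullback–Leibler divergence $1/2$, hence total variation distance at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then bounds the worst-case expected Hamming error of any estimate of $\omega$ below by $m_k/4$. If we round the coefficients of an estimator of $f_\omega$, each wrong coordinate contributes at least $\sigma^2/(4n)$ to its squared error. The minimax risk is therefore at least

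$$\frac{\sigma^2m_k}{16n}\asymp\frac{(\log n)^{2d-2}}n.\qquad\square$$

## F FURTHER CONNECTIONS TO INTEGRAL GEOMETRY AND APPROXIMATION

**Zonal polynomials and range theorems.** The identities in Appendix A are classical or follow quickly from classical ones. In particular, the sum of the $\mathcal P_\lambda$ with $\lambda_3\le1$ is a term of the composition series of Faraut & Korányi (1990) at $\nu=0$. To our knowledge, the range theorem for BW features and the results derived from it are new. The closest theorem in spirit is due to Alesker & Bernstein (2004), who describe the range of the cosine transform on Grassmannians by restrictions on highest weights. Their kernel and domain are different, and their proof uses the theory of valuations.

**Max filters.** The identity $\Phi_{ZZ^\top}(XX^\top)=\max_{O\in O(d)}\operatorname{tr}(X^\top ZO)$ makes $\Phi$ a max filter for the Procrustes action. Cahill et al. (2026) prove approximation theorems for several finite groups and ask, in their Problem 7, for the closed span of max filters for general closed orthogonal groups. Theorem 1 describes this span for the Procrustes action on invertible matrices, under locally uniform convergence. It does not address the Lipschitz topology used in their work.

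**Networks and structured covariances.** The use of a vanishing polynomial to obstruct density in Appendix D.2 follows the theory of ridge functions (Lin & Pinkus, 1993). The rank condition in Theorem 3(b), and its link to forests, also appears in the study of maximum likelihood thresholds (Gross & Sullivant, 2018). What is new here is its equivalence with universality. Oswald & Massart (2026) study the loss of expressivity caused by semi-orthogonal weights in networks on positive definite matrices. The obstruction in Corollary 2 concerns one spectral layer and holds with unconstrained weights.
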